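# On linear discrimination of log-concave classes with quadratic excess error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a hyperplane with the least probability of misclassification when each of two classes in $\mathbb R^n$ has a log-concave density. More generally, we allow densities $V^{-(n+1)}$ with $V$ convex, which may have Cauchy tails. For equally weighted classes, error $\mathrm{OPT}+O(\mathrm{OPT}^2)+\varepsilon$ is attained from samples in $\mathrm{poly}(n/\varepsilon)$ operations on real numbers, where OPT is the error of the best hyperplane. No polynomial statistical query algorithm can reduce the quadratic term to $o(\mathrm{OPT}^2)$, and the $p$-norm discrimination model can lose a fixed factor for all finite $p$ and all weights. The algorithm rests on a sharp inequality for these densities: if a hyperplane splits the mass into $q$ and $1-q$, then every halfspace containing the centroid of the section has mass at least $q(1-q)$.

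## 1 Introduction

Let two classes of objects be described by random vectors $\mathbf a,\mathbf b\in\mathbb R^n$, whose distributions are known only through samples. An affine function $\ell(\mathbf x)=\mathbf w^\top\mathbf x-\gamma$ assigns $\mathbf x$ to the first class if $\ell(\mathbf x)>0$, and to the second class otherwise. Its *error rates* are
$$\alpha(\ell)=\mathsf P(\ell(\mathbf a)\le0),\qquad \beta(\ell)=\mathsf P(\ell(\mathbf b)>0).$$
Given weights $\delta_1,\delta_2>0$ with $\delta_1+\delta_2=1$, the goal of linear discrimination is to approach
$$\mathrm{OPT}=\inf_\ell R(\ell),\qquad R(\ell)=\delta_1\alpha(\ell)+\delta_2\beta(\ell).\tag{1}$$
As $R$ is not convex, one usually minimizes a convex substitute. Morenko, Vinel, Yu and Krokhmal [19] proposed the model
$$\min_\ell\ \delta_1\big\|(1-\ell(\mathbf a))_+\big\|_p+\delta_2\big\|(1+\ell(\mathbf b))_+\big\|_p,\tag{2}$$
which extends the linear program of Bennett and Mangasarian [4], and found experimentally that tuning $p$ lowers the error. This raises the question of how close to OPT one can come, by (2) or by any tractable method.

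We answer it for the family $\mathcal C_n$ of distributions with a density
$$f=V^{-(n+1)},\qquad V:\mathbb R^n\to(0,\infty]\ \text{ convex}.\tag{3}$$
These are the absolutely continuous $(-1)$-concave measures of Borell [8]. They include all log-concave densities and all multivariate Student distributions with at least one degree of freedom. The two classes need not be symmetric, have moments, or resemble each other in shape or scale.

For classes in $\mathcal C_n$ with equal weights, we attain error $\mathrm{OPT}+40\,\mathrm{OPT}^2+\varepsilon$ in polynomially many real operations. Thus the approximation ratio tends to 1 as OPT tends to 0, uniformly in the dimension. The order of the excess term cannot be improved by polynomial statistical query algorithms. Improving it by any polynomial algorithm would allow noisy $k$-sparse parities to be detected in time $O_k(n^{C})$, with $C$ independent of $k$.

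Section 2 shows that model (2) has no such guarantee and proves the geometric inequality that we use in its place. The algorithm is developed in Section 3, and Section 4 contains the lower bound.

## 2 Error rates of hyperplanes: A hidden convexity

Convex losses are known to be suboptimal under adversarial label noise [12]. For model (2), a fixed factor is lost even when both classes are uniform on convex polygons and all the parameters are tuned.

**Proposition 1** *There are a constant $c>0$ and pairs of log-concave classes in $\mathbb R^2$, with arbitrarily small $\mathrm{OPT}>0$ under equal weights in (1), that have the following property. If $(\mathbf w,\gamma)$ solves (2) for some $p\in[1,\infty)$ and some positive weights, then every classifier $\mathbf w^\top\mathbf x-\gamma'$ has error at least $(1+c)\,\mathrm{OPT}$.*

**Proof:** For $L\ge1$ let $\mathbf a$ be uniform on
$$K_L=\{(y,z): y\ge-1,\ |y|-1\le z\le L\},$$
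and let $\mathbf b$ be distributed as $-\mathbf a$. The supports intersect in the square $D=\{|y|+|z|\le1\}$ of area 2. Hence $2|K_L|R(\ell)=2+e_L(\ell)$, where $e_L(\ell)$ is the misclassified area outside $D$. Since $e_L(z)=0$, we have $\mathrm{OPT}=1/|K_L|$.

Clearly $e_L\ge e_1$, and $e_1$ is continuous on the unit sphere of pairs $(\mathbf w,\gamma)$. The closures of $K_1\setminus D$ and $(-K_1)\setminus D$ both contain $(\pm1,0)$, so $e_1$ vanishes only at positive multiples of $z$. By compactness, it suffices to show that no solution of (2) has $\mathbf w$ equal to a positive multiple of $(s,1)$ with $|s|<1/600$.

Put $h(y,z)=y-z/4$. We claim that, for such $s$, the integral of $h$ over each cap $K_L\cap\{sy+z<t\}$ of positive area is positive. Let $r=1+\min\{t,L\}>0$. For $s=0$ the integral is at least $r^2/12$ when $r\le1$, and it equals $\frac1{12}+\frac14\int_0^{r-1}z(2+z)\,dz$ when $r>1$. In both cases it is at least $r^2\max\{1,r\}/48$. Passing from $0$ to $s$ changes the cap by a set on which $|y|\le1+z\le2r$. This set has area at most $4|s|r^2$, and $|h|\le3\max\{1,r\}$ on it. The claim follows because $12|s|<1/48$.

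Now replace $\ell$ by $\ell+\epsilon h$, $\epsilon\ge0$. The derivative of $\mathsf E(1-\ell(\mathbf a)-\epsilon h(\mathbf a))_+^p$ at $\epsilon=0$ is
$$-p\,\mathsf E[\omega\,h(\mathbf a)],\qquad \omega=(1-\ell(\mathbf a))^{p-1}\mathbf 1\{\ell(\mathbf a)<1\},$$
and $\omega$ is a nonnegative mixture of indicators of caps. So the first norm in (2), if positive, has a negative derivative. If it is zero, it grows by at most
$$\epsilon\|h\|_\infty\,\mathsf P\big(1\le\ell(\mathbf a)<1+\epsilon\|h\|_\infty\big)^{1/p}=o(\epsilon).$$
The same holds for the second norm by symmetry. The norms cannot both vanish, because the supports overlap. Therefore $\ell$ is not optimal. ■

We therefore turn to the error rates themselves, and to the sets
$$\Lambda(\alpha)=\{\ell:\ \mathsf P(\ell(\mathbf a)\le0)\le\alpha\},$$
which are also the feasible sets of linear chance constraints. They are convex for $\alpha<1/2$ when the law of $\mathbf a$ is centrally symmetric and log-concave. This goes back to the theorem on floating bodies of Meyer and Reisner [18], also found by Ball; see [17] for chance constraints, [7] for symmetric members of $\mathcal C_n$, and [1] for algorithms.

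Without symmetry, convexity fails already for a triangle [20]. For log-concave laws, Grünbaum's inequality applied to centroids of caps gives $\operatorname{conv}\Lambda(\alpha)\subset\Lambda(e\alpha)$; cf. [13]. We shall replace the factor $e$ by $1+O(\alpha)$.

We use the following theorem of Borell [8] and Brascamp and Lieb [9]: if $W:\mathbb R^k\times\mathbb R^l\to(0,\infty]$ is convex and $b>l$, then
$$\mathbf x\mapsto\Big(\int_{\mathbb R^l}W(\mathbf x,\mathbf y)^{-b}\,d\mathbf y\Big)^{-1/(b-l)}\in[0,\infty]\quad\text{is convex}.\tag{4}$$

**Lemma 1** *(i) In (3), $V(\mathbf x)\ge c(1+\|\mathbf x\|)$ for some $c>0$.*

*(ii) Conditioning on a convex set of positive probability preserves $\mathcal C_n$. Affine maps onto $\mathbb R^k$ carry $\mathcal C_n$ into $\mathcal C_k$.*

*(iii) A density of the form (3) with $n=1$ satisfies $f(z)f(z')\le(z-z')^{-2}$.*

**Proof:** We prove (i) even if $V$ is allowed to take the value 0. Let $B$ be a ball on which $V\le M$. If $V(\mathbf x)\le tM$ with $0<t\le1$, then $V\le2tM$ on $(1-t)\mathbf x+tB$, whence $1\ge t^n|B|(2tM)^{-n-1}$. So $\inf V>0$. The convex set $\{V\le2M\}$ contains $B$ and has finite volume, hence is bounded. Convexity now gives linear growth.

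In (ii), conditioning and invertible affine maps are immediate. Coordinate projections are covered by (4) with $b=n+1$, together with the positivity just proved.

For (iii), bound $V$ on the segment between $z$ and $z'$ by its linear interpolant. Integration gives $1\ge|z-z'|/(V(z)V(z'))$. ■

Let $\mu\in\mathcal C_n$ have density (3), and let $H$ be a hyperplane with positive mass on both sides. The *centroid of the section* is
$$\mathbf c_H=\int_H\mathbf x f(\mathbf x)\,d\mathbf x\Big/\int_Hf(\mathbf x)\,d\mathbf x .$$
The integrals converge by Lemma 1(i). Since $H$ meets the interior of the convex set $\{f>0\}$, the denominator is positive and $\mathbf c_H$ lies in that interior. For $n=1$, $\mathbf c_H$ is the point $H$.

**Theorem 1** *Let $\mu\in\mathcal C_n$, and let the two sides of a hyperplane $H$ have masses $q$ and $1-q$, where $0<q<1$. Then every closed halfspace $G$ containing $\mathbf c_H$ satisfies*
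$$\mu(G)\ge q(1-q).\tag{5}$$
*For each $q$ and each $n\ge2$, equality is attained by a log-concave measure.*

The proof first replaces $\mu$ by a planar convex body. This construction is due to Ball [3] and was extended to heavy tails by Bobkov [7]; its derivation from (4) follows [10].

**Proof:** We may assume that $\mathbf c_H\in\partial G$ and $\partial G\ne H$, since the case $\partial G=H$ is trivial. Choose affine coordinates, the first two called $y$ and $z$, in which $\mathbf c_H=\mathbf 0$, $H=\{z=0\}$, $G=\{y\ge0\}$ and $q=\mu(z\ge0)$. Integrating out the other coordinates gives a planar density $g=U^{-3}$, with $U$ convex and finite near the origin, such that
$$\int_{\mathbb R}y\,g(y,0)\,dy=0.\tag{6}$$
For $\boldsymbol\theta\in\mathbb R^2$ define
$$\mathcal N(\boldsymbol\theta)=\Big(2\int_0^\infty r\,g(r\boldsymbol\theta)\,dr\Big)^{-1/2}=\Big(2\int_0^\infty\big(t\,U(\boldsymbol\theta/t)\big)^{-3}dt\Big)^{-1/2}.$$
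The function $tU(\boldsymbol\theta/t)$ is jointly convex for $t>0$, so $\mathcal N$ is convex by (4). It is positively homogeneous, finite, and, by Lemma 1(i), positive away from the origin. Thus $K=\{\mathcal N\le1\}$ is a convex body with the origin in its interior.

Integration in polar coordinates shows that $K$ meets every sector with vertex at the origin in a set whose area is the $g$-mass of that sector. Equation (6) says that $\mathcal N(1,0)=\mathcal N(-1,0)$. After an area-preserving scaling of the axes, $\partial K$ therefore contains points $(\pm1,0)$, $(0,u)$ and $(0,-v)$ with $u,v>0$.

By convexity, the parts of $K$ in the upper right and lower right quadrants have areas $u/2+e_+$ and $v/2+e_-$, where $e_\pm\ge0$. Hence
$$\mu(G)=\tfrac12(u+v)+e_++e_-.\tag{7}$$
A supporting line at $(-1,0)$ gives an inequality $y+1\ge\kappa z$ valid on $K$. If $(y,z)\in K$ and $y\le0$, then the segment from $(y,z)$ to $(1,0)$ crosses the vertical axis at height $z/(1-y)\in[-v,u]$. So $K\cap\{y\le0\}$ is covered by
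$$T_+=\{z\ge0,\ \kappa z-1\le y\le1-z/u\},\qquad T_-=\{z\le0,\ \kappa z-1\le y\le1+z/v\}.$$
The parts of $T_+$ and $T_-$ with $y\ge0$ are the triangles of areas $u/2$ and $v/2$ used above. Writing $A_\pm\in(0,\infty]$ for the areas of $T_\pm$, we obtain
$$q\le A_++e_+,\qquad1-q\le A_-+e_-.$$
Direct computation gives $1/A_+=\frac12(1/u+\kappa)_+$ and $1/A_-=\frac12(1/v-\kappa)_+$. Therefore
$$\frac1{A_+}+\frac1{A_-}\ge\frac12\Big(\frac1u+\frac1v\Big)\ge\frac2{u+v}.$$
The function $\Pi(x,x')=(1/x+1/x')^{-1}$ is nondecreasing and 1-Lipschitz in each argument. By (7),
$$q(1-q)=\Pi(q,1-q)\le\Pi(A_+,A_-)+e_++e_-\le\mu(G).$$

For equality, take the uniform law on a triangle with vertices $\mathbf p_1,\mathbf p_2,\mathbf p_3$, and let $H$ pass through $\mathbf p_1$ and $q\mathbf p_2+(1-q)\mathbf p_3$. Then $\mathbf c_H$ is the midpoint of $(1-q)\mathbf p_1+q\mathbf p_2$ and $q\mathbf p_1+(1-q)\mathbf p_3$. The line through these two points cuts off mass $q(1-q)$. For $n>2$, take the product with a cube. ■

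Denote the inverse of $q\mapsto q(1-q)$ on $[0,1/2]$ by
$$\psi(\alpha)=\tfrac12\big(1-\sqrt{1-4\alpha}\big)=\alpha+\alpha^2+O(\alpha^3).$$

**Corollary 1** *If the law of $\mathbf a$ belongs to $\mathcal C_n$ and $0\le\alpha<1/4$, then*
$$\Lambda(\alpha)\subset\operatorname{conv}\Lambda(\alpha)\subset\Lambda(\psi(\alpha)).$$

**Proof:** Let $\ell$ be a convex combination of functions $\ell_i\in\Lambda(\alpha)$, and fix $q\in(\psi(\alpha),1/2]$. If $\ell$ is not constant, let $H=\{\ell=t\}$, where $\mathsf P(\ell(\mathbf a)\le t)=q$. If $\ell$ is constant, let $H$ be any hyperplane cutting off mass $q$. Since $q(1-q)>\alpha$, Theorem 1 gives $\ell_i(\mathbf c_H)>0$ for every $i$. So $\ell(\mathbf c_H)>0$, which implies $\ell\in\Lambda(q)$. Now let $q\downarrow\psi(\alpha)$. ■

A quadratic term is necessary in Corollary 1. Let $x_0,x_1,x_2$ be the barycentric coordinates of a uniform point in a triangle. The functions $tx_0-x_1$ and $tx_0-x_2$ have error rate $\alpha=1/(1+t)$, while their average has error rate $\alpha(4-3\alpha)/(2-\alpha)^2=\alpha+\alpha^2/4+O(\alpha^3)$.

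Nor can the exponent $n+1$ in (3) be lowered. Take the density proportional to $(1+x_1+x_2)^{-2-\theta}$ on $\mathbb R^2_+$, with $0<\theta<1$. Averaging $t-x_1$ and $t-x_2$ multiplies their error rate by a factor that tends to $(1+\theta)2^{-\theta}>1$ as $t\to\infty$.

In [19, Theorem 1], coincidence of the class means characterizes null solutions of (2) with equal weights. Coincidence of the means on a section instead certifies that a hyperplane is nearly Pareto optimal.

**Corollary 2** *Let both classes belong to $\mathcal C_n$, and let $\ell$ have error rates $\alpha,\beta\in(0,1)$. If the sections of the two classes by $\{\ell=0\}$ have the same centroid, then every affine $\ell'$ satisfies $\alpha(\ell')\ge\alpha(1-\alpha)$ or $\beta(\ell')\ge\beta(1-\beta)$.*

**Proof:** Apply (5) to the first class if $\ell'\le0$ at the common centroid, and to the second class otherwise. ■

## 3 A block-mean approach to misclassification minimization

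Most algorithmic results on problem (1) restrict the pooled distribution of the data and allow arbitrary labels. For a log-concave pooled distribution, error $\mathrm{OPT}+\varepsilon$ is attainable in time whose exponent depends on $\varepsilon$ [14]. In the isotropic case, for hyperplanes through the origin, $O(\mathrm{OPT})+\varepsilon$ is attainable in polynomial time [2]. For the uniform distribution on a sphere, the ratio can be lowered to $1+\eta$ with an exponent that grows as $\eta\to0$ [11]. Our hypothesis concerns each class separately, and it neither implies nor follows from those. Under it, the ratio tends to 1 while the exponent stays fixed.

Put $\Psi(\alpha)=\psi(\alpha)$ for $\alpha\le1/5$, and $\Psi(\alpha)=1$ otherwise. Since $\psi(\alpha)=\alpha+\psi(\alpha)^2$ and $\psi(\alpha)\le2\alpha$, we have $\Psi(\alpha)\le\alpha+20\alpha^2$ on $[0,1]$. An *operation* below is an arithmetic operation, comparison or square root on real numbers.

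**Theorem 2** *Let both classes belong to $\mathcal C_n$, and let $0<\varepsilon<1$. There is an algorithm that uses $\mathrm{poly}(n/\varepsilon)$ independent samples from each class and $\mathrm{poly}(n/\varepsilon)$ operations, and with probability at least $0.9$ returns an affine function $\hat\ell$ with*
$$R(\hat\ell)\le\inf_\ell\big\{\delta_1\Psi(\alpha(\ell))+\delta_2\Psi(\beta(\ell))\big\}+\varepsilon\le\mathrm{OPT}+\frac{20\,\mathrm{OPT}^2}{\min\{\delta_1,\delta_2\}}+\varepsilon.\tag{8}$$
*Neither the algorithm nor the polynomials depend on the class distributions.*

The second inequality in (8) follows from the bound on $\Psi$ and from $\max\{\alpha(\ell),\beta(\ell)\}\le R(\ell)/\min\{\delta_1,\delta_2\}$.

The idea behind the first is that a section cutting off mass slightly above $\psi(\alpha)$ has its centroid on the correct side of *every* hyperplane with error rate $\alpha$. Such centroids can therefore be given to the perceptron [21] as noise-free examples. A combination of outlier removal, rescaling and averaged perceptron updates was used for random label noise in [5].

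Throughout this section,
$$\eta=1/\lceil100/\varepsilon\rceil,\qquad M=200n/\eta,\qquad\rho=\eta/(4000M^{3/2}).$$
For the analysis, fix $\ell^*(\mathbf x)=\mathbf w^{*\top}\mathbf x-\gamma^*$ that comes within $\eta$ of the infimum in (8), and let $\alpha^*,\beta^*$ be its error rates.

### 3.1 Reduction to bounded classes with a margin

Draw a point $\mathbf o$ from the first class, and then $M$ further points from each class, denoted $\mathbf x_1,\dots,\mathbf x_{2M}$. Define
$$\mathbf S=\sum_{i=1}^{2M}(\mathbf x_i-\mathbf o)(\mathbf x_i-\mathbf o)^\top,\qquad\mathcal E=\{\mathbf x:(\mathbf x-\mathbf o)^\top\mathbf S^{-1}(\mathbf x-\mathbf o)\le1\}.$$
Almost surely $\mathbf S$ is positive definite. Its Cholesky factorization gives affine coordinates, which we call *normalized*, in which $\mathcal E$ is the unit ball.

**Lemma 2** *(i) With probability at least $0.98$, each class has mass at most $\eta$ outside $\mathcal E$.*

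*(ii) If $\alpha^*,\beta^*\le1/5$, then with probability at least $0.99$ there are a unit vector $\mathbf u$ and a number $\gamma_0$ such that, in normalized coordinates,*
$$\mathsf P(\mathbf u^\top\mathbf a\le\gamma_0+\rho)\le\alpha^*+\eta,\qquad\mathsf P(\mathbf u^\top\mathbf b\ge\gamma_0-\rho)\le\beta^*+\eta .$$

**Proof:** (i) Let $\mathbf x$ be a fresh point from one class, and put $\mathbf S'=\mathbf S+(\mathbf x-\mathbf o)(\mathbf x-\mathbf o)^\top$. The values $\mathbf v^\top\mathbf S'^{-1}\mathbf v$, over the $2M+1$ vectors $\mathbf v$ that form $\mathbf S'$, sum to $n$. By exchangeability within the class, the value for $\mathbf v=\mathbf x-\mathbf o$ has expectation at most $n/(M+1)$. This value equals $s/(1+s)$, where $s=\mathbf v^\top\mathbf S^{-1}\mathbf v$, so it exceeds $1/2$ when $\mathbf x\notin\mathcal E$. The expected mass outside $\mathcal E$ is thus at most $2n/M=\eta/100$. Apply Markov's inequality to each class.

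(ii) Here $\mathbf w^*\ne\mathbf 0$. Let $X=\mathbf w^{*\top}\mathbf a$ and $Y=\mathbf w^{*\top}\mathbf b$, and choose $t_B<\gamma^*<t_A$ with
$$\mathsf P(X\le t_A)=\alpha^*+\eta,\qquad\mathsf P(Y\ge t_B)=\beta^*+\eta .$$
Let $I=[t_B,t_A]$ and $\Delta=t_A-t_B$. Each of $X,Y$ lies in $I$ with probability at least $\eta$, so its density is at least $\eta/\Delta$ somewhere in $I$. By Lemma 1(ii) and (iii), its distance from $I$ exceeds $r$ with probability at most $2\Delta/(\eta r)$.

Take $r=600M\Delta/\eta$. With probability at least $0.99$, the projections of all $2M+1$ sampled points are within $r$ of $I$. In that case
$$(\mathbf w^{*\top}\mathbf S\mathbf w^*)^{1/2}\le\sqrt{2M}\,(\Delta+2r)\le\Delta/(2\rho).$$
The left side is the norm of the gradient of $\ell^*$ in normalized coordinates. So in these coordinates the hyperplanes $\mathbf w^{*\top}\mathbf x=t_A$ and $\mathbf w^{*\top}\mathbf x=t_B$ are at least $2\rho$ apart. Let $\mathbf u^\top\mathbf x=\gamma_0$ be the hyperplane midway between them, oriented like $\ell^*$. ■

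From now on we use normalized coordinates. Let $\mathbf a',\mathbf b'$ denote the two classes conditioned on $\mathcal E$. Their laws belong to $\mathcal C_n$ by Lemma 1(ii). On the event of Lemma 2(i), conditioning changes the probability of any set by at most $\eta$. When both events of Lemma 2 occur, we therefore have
$$\mathsf P(\mathbf u^\top\mathbf a'\le\gamma_0+\rho)\le\alpha^*+2\eta,\qquad\mathsf P(\mathbf u^\top\mathbf b'\ge\gamma_0-\rho)\le\beta^*+2\eta.\tag{9}$$
Both bounds are below 1, which forces $|\gamma_0\pm\rho|<1$.

### 3.2 A perceptron driven by block means

A *slab* is a set $\{\mathbf x:\mathbf w^\top\mathbf x\in I\}$, where $I$ is any interval, possibly unbounded. Slabs cut at most $(N+1)^{2n+2}$ subsets from $N$ points. The symmetrization argument of Vapnik and Chervonenkis [23] therefore gives an absolute constant $C_0$ with the following property. For $N\ge2$ independent copies $\mathbf x_i$ of a random vector $\mathbf x$, and a fixed function with $|h(\mathbf x)|\le2$, with probability at least $399/400$,
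$$\Big|\frac1N\sum_{i=1}^Nh(\mathbf x_i)\mathbf 1_T(\mathbf x_i)-\mathsf E\big[h(\mathbf x)\mathbf 1_T(\mathbf x)\big]\Big|\le C_0\sqrt{\frac{n\log N}N}\quad\text{for all slabs }T.\tag{10}$$
Choose a multiple $N$ of $1/\eta$, of size $\mathrm{poly}(n/\varepsilon)$, such that $N\ge16n/(\eta\rho)$ and the right side of (10) is at most $\eta\rho/4$.

Suppose that $N$ points of each class and a vector $\mathbf w$ are given. Sort the first class by increasing $\mathbf w^\top\mathbf x$ and the second class by decreasing $\mathbf w^\top\mathbf x$, breaking ties arbitrarily. For $\mathbf w=\mathbf 0$, use the first coordinate in place of $\mathbf w^\top\mathbf x$. Cut each list into consecutive blocks of $\eta N$ points, and let $\bar{\mathbf a}_i(\mathbf w)$ and $\bar{\mathbf b}_j(\mathbf w)$ be the means of the $i$-th and $j$-th blocks.

The algorithm is as follows.

1. Construct $\mathcal E$ and pass to normalized coordinates.
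2. Draw $2N$ new points from each class and keep the first $N$ that lie in $\mathcal E$. Declare failure if there are fewer.
3. For each pair $i,j\in\{1,\dots,1/\eta\}$, start from $\mathbf w=\mathbf 0$ and repeat the following. Compute $\mathbf d=\bar{\mathbf a}_i(\mathbf w)-\bar{\mathbf b}_j(\mathbf w)$. If $\mathbf w^\top\mathbf d\le0$, replace $\mathbf w$ by $\mathbf w+\mathbf d$. Otherwise stop and record
$$\ell_{ij}(\mathbf x)=\mathbf w^\top\mathbf x-\tfrac12\mathbf w^\top\big(\bar{\mathbf a}_i(\mathbf w)+\bar{\mathbf b}_j(\mathbf w)\big).$$
Abandon the pair if the number of updates exceeds $4/\rho^2$.
4. Among the recorded functions and the constants $\pm1$, return one with the least weighted error on the points kept in step 2.

**Proof of Theorem 2:** The numbers of samples and operations are clearly polynomial.

Given the event of Lemma 2(i), step 2 fails with probability at most $4\eta\le0.04$, by Markov's inequality. If it does not fail, it yields independent samples of $\mathbf a'$ and $\mathbf b'$. We require (10) for $h=1$ in both classes. When $\alpha^*,\beta^*\le1/5$, we also require the event of Lemma 2(ii), and (10) for
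$$h_A(\mathbf x)=\mathbf u^\top\mathbf x-\gamma_0-\rho,\qquad h_B(\mathbf x)=\gamma_0-\rho-\mathbf u^\top\mathbf x$$
in the first and second class, respectively. These functions are determined by step 1 and are bounded by 2 on $\mathcal E$. All the requirements hold with probability at least $1-0.02-0.01-0.04-0.01>0.9$, and we assume that they do.

The empirical error rates of every affine function are then within $2\eta$ of its true error rates. If $\alpha^*>1/5$, the constant $-1$ has error $\delta_1=\delta_1\Psi(\alpha^*)$, and (8) follows. The case $\beta^*>1/5$ is symmetric. So assume $\alpha^*,\beta^*\le1/5$, and let $i,j$ be the least integers with
$$(i-2)\eta>\psi(\alpha^*+2\eta),\qquad(j-2)\eta>\psi(\beta^*+2\eta).$$
Since $\eta\le1/100$ and $\psi'\le3$ on $[0,2/9]$,
$$i\eta\le\psi(\alpha^*)+9\eta,\qquad j\eta\le\psi(\beta^*)+9\eta.\tag{11}$$
In particular, $(i+1)\eta$ and $(j+1)\eta$ are less than $1/2$. We claim that
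$$\mathbf u^\top\bar{\mathbf a}_i(\mathbf w)\ge\gamma_0+\rho/2,\qquad\mathbf u^\top\bar{\mathbf b}_j(\mathbf w)\le\gamma_0-\rho/2\qquad\text{for all }\mathbf w.\tag{12}$$

By symmetry and the convention for $\mathbf w=\mathbf 0$, it suffices to prove the first inequality for $\mathbf w\ne\mathbf 0$. Let $t_1$ and $t_2$ be the least and greatest values of $\mathbf w^\top\mathbf x$ in the $i$-th block, and put $T=\{t_1\le\mathbf w^\top\mathbf x\le t_2\}$. At least $(i-1)\eta N$ sample points satisfy $\mathbf w^\top\mathbf x\le t_1$, and at most $i\eta N$ satisfy $\mathbf w^\top\mathbf x<t_2$. By (10), for each $t\in[t_1,t_2]$ the mass $q_t=\mathsf P(\mathbf w^\top\mathbf a'\le t)$ satisfies
$$\psi(\alpha^*+2\eta)<(i-2)\eta\le q_t\le(i+1)\eta<1/2 .$$
Thus $q_t(1-q_t)>\alpha^*+2\eta$. By Theorem 1 and (9), the centroid of the section $\{\mathbf w^\top\mathbf x=t\}$ cannot lie in the halfspace $\{h_A\le0\}$. As $h_A$ is affine, integration over $t$ gives
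$$\mathsf E\big[h_A(\mathbf a')\mathbf 1_T(\mathbf a')\big]\ge0.$$
By (10), the sum of $h_A$ over the sample points in $T$ is at least $-N\eta\rho/4$.

Almost surely no hyperplane contains more than $n$ sample points, so at most $2n$ sample points in $T$ lie outside the block. The sum of $h_A$ over the block is therefore at least $-N\eta\rho/4-4n\ge-N\eta\rho/2$. Division by $\eta N$ proves (12).

By (12), every update for the pair $(i,j)$ has $\mathbf u^\top\mathbf d\ge\rho$. It also has $\|\mathbf d\|\le2$ and $\mathbf w^\top\mathbf d\le0$. After $s$ updates, therefore,
$$s\rho\le\mathbf u^\top\mathbf w\le\|\mathbf w\|\le2\sqrt s .$$
So $s\le4/\rho^2$, and $\ell_{ij}$ is recorded.

The threshold of $\ell_{ij}$ lies strictly between $\mathbf w^\top\bar{\mathbf b}_j$ and $\mathbf w^\top\bar{\mathbf a}_i$. Hence it can misclassify only points in the first $i$ blocks of the first class and in the first $j$ blocks of the second. Step 4 and (11) now give
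$$R(\hat\ell)\le\delta_1i\eta+\delta_2j\eta+2\eta\le\delta_1\psi(\alpha^*)+\delta_2\psi(\beta^*)+11\eta .$$
This implies (8), by the choice of $\ell^*$ and because $12\eta\le\varepsilon$. ■

The success probability can be raised by repetition and validation on fresh samples. We have not tried to reduce the degrees of the polynomials.

## 4 Computational limits

In this section we show that the quadratic term in (8) is not an artifact of the method. We take $\delta_1=\delta_2=1/2$ and regard the data as pairs $(\mathbf x,\sigma)$, where the label $\sigma$ is a uniform sign and $\sigma=1$ denotes the first class. The algorithms considered may return nonlinear classifiers.

A *statistical query* algorithm [15] with tolerance $\zeta$ accesses the data by submitting functions $F(\mathbf x,\sigma)\in[-1,1]$. For each one it receives an arbitrary number within $\zeta$ of $\mathsf EF$.

In the *noisy $k$-parity problem* one sees independent pairs $(\boldsymbol\xi,s)$, with $\boldsymbol\xi$ uniform on $\{\pm1\}^m$ and $s=\pm1$. The task is to decide whether $s$ is an independent uniform sign, or $\mathsf E[s\mid\boldsymbol\xi]=\frac12\prod_{j\in S}\xi_j$ for some set $S$ of size $k$. The running times of known algorithms have exponents that grow linearly with $k$; see [22].

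Sparse parities were embedded in halfspace learning with unrestricted labels in [16], and the orthogonality argument below comes from [6]. The additional difficulty here is to keep each class log-concave.

**Theorem 3** *(a) For every integer $k\ge1$ there are $c_k,\tau_k>0$ with the following property. For all $n>k$ and $0<\tau\le\tau_k$, there is a family of pairs of log-concave classes in $\mathbb R^n$, each with $\tau/20\le\mathrm{OPT}\le5\tau$. If an algorithm makes at most $Q$ statistical queries of tolerance $\zeta$, and attains error at most $\mathrm{OPT}+c_k\tau^2$ with probability at least $1/2$ on every member of the family, then*
$$\frac Q{\zeta^2}\ge\frac12\binom{n-1}k-\frac1{c_k^2\tau^4}.\tag{13}$$

*(b) Let $\omega(x)=o(x^2)$ as $x\to0$. No statistical query algorithm with $Q$ and $1/\zeta$ polynomial in $n/\varepsilon$ attains error $\mathrm{OPT}+\omega(\mathrm{OPT})+\varepsilon$ with probability $0.9$ for all log-concave classes.*

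*(c) Suppose that some algorithm attains the guarantee in (b) from samples in time $\mathrm{poly}(n/\varepsilon)$, with a classifier that can be evaluated in such time. Then for every $k$ the noisy $k$-parity problem can be solved with bounded error in time $O_k(m^C)$, in the same model of computation, where $C$ does not depend on $k$.*

**Proof:** Write $n=m+1$ and $\mathbf x=(\mathbf y,z)$, and let $0<\tau\le1$. Let $\nu$ be the standard normal law conditioned on $[-1,1]$. Put
$$\varphi(z)=e^{-|z|-z^2/2},\qquad Z=\int_{-\tau}^1\varphi,\qquad\lambda=\frac1{k+1}.$$
Under the reference distribution $P_0$, class $\sigma$ has the law
$$\nu^{\otimes m}(d\mathbf y)\;Z^{-1}\varphi(z)\,\mathbf 1\{-\tau\le\sigma z\le1\}\,dz .$$
For each $S\subset\{1,\dots,m\}$ of size $k$, let $\chi_S(\mathbf y)=\prod_{j\in S}y_j$, and let $P_S$ have density
$$1+D_S,\qquad D_S=\lambda\sigma|z|\chi_S(\mathbf y),\tag{14}$$
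with respect to $P_0$. Since $\chi_S$ has mean zero, each class still has probability $1/2$.

First we check that the classes of $P_S$ are log-concave. Each is supported on a box, where its log-density is, up to a constant,
$$-\tfrac12\|\mathbf x\|^2-|z|+\log(1+D_S).$$
On either side of $z=0$, the function $D_S/\lambda$ is, up to sign, a product of $k+1$ distinct coordinates, each in $[-1,1]$. Its Hessian has norm at most $k$. The Hessian of $\log(1+D_S)$ is therefore at most $\frac{\lambda k}{1-\lambda}\mathbf I=\mathbf I$, and the log-density is concave on each side. Across $z=0$, the log-density and its $\mathbf y$-derivatives are continuous, while its $z$-derivative jumps by $-2(1-\lambda\sigma\chi_S)<0$. Hence it is concave on the whole box.

Next we estimate OPT. The class densities of $P_0$ coincide on $|z|\le\tau$, so under $P_0$ every classifier has error at least
$$R_0=Z^{-1}\int_0^\tau\varphi\ \in[\tau/10,\,5\tau].$$
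By (14), under $P_S$ every classifier has error at least $(1-\lambda)R_0\ge\tau/20$. On the other hand, if $g$ is affine and $|g|\le\tau$ on $[-1,1]^m$, then integration in $z$ shows that the classifier $z-g(\mathbf y)$ has $P_S$-error
$$R_0+\frac\lambda Z\,\mathsf E\big[\chi_S(\mathbf y)\,\Phi(g(\mathbf y))\big],\qquad\Phi(g)=\int_0^g|z|\varphi(z)\,dz=\tfrac12g|g|+O(|g|^3).\tag{15}$$

Let $Y=\sum_{j\in S}y_j$ and $J(t)=\mathsf E[\chi_S(\mathbf y)(Y+t)|Y+t|]$. Then $J(t)=\int v(r)(r+t)|r+t|\,dr$, where $v$ is the density of the $k$-fold convolution of the signed measure $y\,\nu(dy)$. The function $v$ is supported on $[-k,k]$. It is not almost everywhere zero, because its $k$-th moment is $k!\,(\int y^2d\nu)^k$. As $J'''(t)=4v(-t)$ almost everywhere, there is $t_0\in[-k,k]$, depending only on $k$, with $J(t_0)\ne0$.

Take $g=\pm\tau(Y+t_0)/(2k)$, with the sign opposite to that of $J(t_0)$. Since $e^{-3/2}\le Z\le2$, formula (15) gives $c_k>0$ and $\tau_k\in(0,1]$ such that, under every $P_S$,
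$$\mathrm{OPT}\le R_0-2c_k\tau^2\qquad\text{for }\tau\le\tau_k.\tag{16}$$

(a) The functions $D_S$ are orthogonal in $L^2(P_0)$ and have norm at most 1. For $|F|\le1$, Bessel's inequality gives
$$\sum_S\big(\mathsf E_SF-\mathsf E_0F\big)^2\le1.\tag{17}$$
Consider the oracle that answers $\mathsf E_0F$ whenever the tolerance permits. Fix the random choices of the algorithm, and examine the run in which every answer is $\mathsf E_0F$. By (17), this is the actual run for all but at most $Q/\zeta^2$ sets $S$.

The classifier produced by this run has $P_0$-error at least $R_0$. By (16), it can succeed for $S$ only if its $P_S$-error is at most $R_0-c_k\tau^2$. Applying (17) to its indicator of misclassification shows that this happens for at most $(c_k\tau^2)^{-2}$ sets $S$. Averaging over the random choices proves (13).

(b) Choose $k$ greater than the degree of a polynomial bound on $Q/\zeta^2$. Choose $\tau\le\tau_k$ so that $\omega\le c_k\tau^2/2$ on $(0,5\tau]$, and set $\varepsilon=c_k\tau^2/2$. These numbers do not depend on $n$, so (13) is violated for large $n$.

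(c) For a given $k$, choose $\tau$ and $\varepsilon$ as in (b). Transform each parity sample $(\boldsymbol\xi,s)$ as follows. Draw the coordinates $y_j$ independently from the laws $(1+\xi_jy)\,\nu(dy)$. Independently, draw $(z,\sigma)$ from its $P_0$-law reweighted by $1+2\lambda s\sigma|z|$. This weight is nonnegative and has mean 1.

If $s$ is an independent sign, the result has law $P_0$. In the parity case, its density with respect to $P_0$ is
$$\tfrac12\sum_{s=\pm1}\big(1+\tfrac12s\chi_S(\mathbf y)\big)\big(1+2\lambda s\sigma|z|\big)=1+D_S .$$
Run the assumed algorithm on the transformed samples. In the first case its classifier has error at least $R_0$. In the second case the error is at most $R_0-c_k\tau^2$ with probability at least $0.9$. A further $O_k(1)$ samples distinguish the two cases. ■

Theorems 2 and 3 identify the order of the excess error, in the sense of parts (b) and (c). They do not identify the best coefficient of $\mathrm{OPT}^2$, since the constants $c_k$ may tend to zero as $k$ grows.

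## References

[1] Anderson, J. and Rademacher, L. (2020) "Efficiency of the floating body as a robust measure of dispersion," *Proceedings of SODA 2020*.

[2] Awasthi, P., Balcan, M. F., and Long, P. M. (2017) "The power of localization for efficiently learning linear separators with noise," *Journal of the ACM*, **63** (6), Article 50.

[3] Ball, K. (1988) "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Mathematica*, **88** (1), 69–84.

[4] Bennett, K. P. and Mangasarian, O. L. (1992) "Robust linear programming discrimination of two linearly inseparable sets," *Optimization Methods and Software*, **1** (1), 23–34.

[5] Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998) "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, **22**, 35–52.

[6] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994) "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *Proceedings of STOC 1994*, 253–262.

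[7] Bobkov, S. G. (2010) "Convex bodies and norms associated to convex measures," *Probability Theory and Related Fields*, **147**, 303–332.

[8] Borell, C. (1975) "Convex set functions in $d$-space," *Periodica Mathematica Hungarica*, **6**, 111–136.

[9] Brascamp, H. J. and Lieb, E. H. (1976) "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, **22** (4), 366–389.

[10] Cordero-Erausquin, D., Fradelizi, M., Paouris, G., and Pivovarov, P. (2015) "Volume of the polar of random sets and shadow systems," *Mathematische Annalen*, **362**, 1305–1325.

[11] Daniely, A. (2015) "A PTAS for agnostically learning halfspaces," *Proceedings of COLT 2015*.

[12] Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020) "Non-convex SGD learns halfspaces with adversarial label noise," *Advances in Neural Information Processing Systems*, **33**.

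[13] Huang, H., Slomka, B. A., and Werner, E. M. (2019) "Ulam floating bodies," *Journal of the London Mathematical Society*, **100** (2), 425–446.

[14] Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008) "Agnostically learning halfspaces," *SIAM Journal on Computing*, **37** (6), 1777–1805.

[15] Kearns, M. (1998) "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, **45** (6), 983–1006.

[16] Klivans, A. and Kothari, P. (2014) "Embedding hard learning problems into Gaussian space," *Proceedings of APPROX/RANDOM 2014*.

[17] Lagoa, C. M., Li, X., and Sznaier, M. (2005) "Probabilistically constrained linear programs and risk-adjusted controller design," *SIAM Journal on Optimization*, **15** (3), 938–951.

[18] Meyer, M. and Reisner, S. (1991) "A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces," *Geometriae Dedicata*, **37**, 327–337.

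[19] Morenko, Y., Vinel, A., Yu, Z., and Krokhmal, P. (2013) "On $p$-norm linear discrimination," *European Journal of Operational Research*, **231** (3), 784–789.

[20] Nagy, S., Schütt, C., and Werner, E. M. (2019) "Halfspace depth and floating body," *Statistics Surveys*, **13**, 52–118.

[21] Novikoff, A. B. J. (1962) "On convergence proofs on perceptrons," *Proceedings of the Symposium on the Mathematical Theory of Automata*, **12**, 615–622.

[22] Valiant, G. (2015) "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *Journal of the ACM*, **62** (2), Article 13.

[23] Vapnik, V. N. and Chervonenkis, A. Ya. (1971) "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, **16** (2), 264–280.
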